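# A Short Proof of the Poisson Subsampling Bound for Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu & Wang (2019) bounded the Rényi differential privacy (RDP) of an arbitrary mechanism run on a Poisson subsample, and Steinke (2022) removed a factor 3 from their bound. Both proofs spend their effort on one of the two directions of the Rényi divergence. We prove the theorem of Zhu and Wang, with 2 in place of 3, by a binomial expansion that treats both directions at once and takes a few lines. By a separate short argument we also recover Steinke's tight bound. Neither proof takes a derivative.

## 1. Introduction

Each step of differentially private stochastic gradient descent draws a random minibatch and applies a randomized mechanism $\mathcal M$ to it. The moments accountant (Abadi et al., 2016) adds up the RDP of these steps. It therefore needs a bound on the RDP of $\mathcal M\circ\mathsf{PoissonSample}$ in terms of the RDP of $\mathcal M$ and the sampling probability $\gamma$.

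The problem comes down to comparing a density $\mu_0$ with a mixture $\mu=(1-\gamma)\mu_0+\gamma\mu_1$. The binomial theorem evaluates $D_\alpha(\mu\|\mu_0)$ at once. In $D_\alpha(\mu_0\|\mu)$ the mixture is in the denominator, and the known proofs give this direction a special analysis whose purpose is to remove it from there.

Our starting point is that the mixture can stay in the denominator. This note contributes two proofs. The bounds themselves are known.

1. We prove the general upper bound of Zhu & Wang (2019, Theorem 5) for every mechanism, sampling probability and integer order, with a smaller constant. After a standard reduction, we use only the binomial theorem, the convexity of $1/t$, and the fact that a mixture of two densities is at least their minimum.
2. We prove the tight upper bound of Steinke (2022, Theorem 34) from a geometric series and the convexity of a moment sequence. This bound contains Theorem 8 of Zhu and Wang, without their condition on Pearson–Vajda divergences. The first proof does not depend on it.

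## 2. Background and Problem Setup

**Rényi differential privacy.** Data sets are finite. Two of them are *neighbors* if one is the other with a single individual added. For positive probability densities $p,q$, write

$$\Lambda_\ell(p\|q)=\int \frac{p^\ell}{q^{\ell-1}},\qquad D_\ell(p\|q)=\frac{\log\Lambda_\ell(p\|q)}{\ell-1}\quad(\ell>1).$$

Note that $\Lambda_0=\Lambda_1=1$ and $\Lambda_2(p\|q)=1+\int (p-q)^2/q$.

**Definition 1** (RDP; Mironov, 2017). *A mechanism $\mathcal M$ is $(\ell,\epsilon(\ell))$-RDP if $D_\ell(\mathcal M(X)\|\mathcal M(X'))\le\epsilon(\ell)$ for every ordered pair of neighbors $X,X'$. The least such bound is denoted $\epsilon_{\mathcal M}(\ell)$.*

**Definition 2** (Poisson subsampling). *$\mathsf{PoissonSample}(X)$ keeps each element of $X$ independently with probability $\gamma$.*

**Earlier work on subsampled RDP.** Abadi et al. (2016) analyzed the subsampled Gaussian mechanism by expanding the likelihood ratio around 1. Wang et al. (2019) used this expansion for general mechanisms under sampling without replacement, and bounded the resulting absolute moments by twice the RDP moments.

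Zhu & Wang (2019) obtained the first general bound for Poisson sampling. For the difficult direction they use a special decomposition and joint convexity to reach expectations with unmixed denominators, which they then expand with binomial weights and estimate. Schuchardt et al. (2024, Appendix H.2) rederive the guarantee from the same decomposition. Our first proof borrows the binomial weights from Zhu and Wang, and the style of moment estimate from Wang et al.

A second line of work compares the two directions. Mironov et al. (2019) showed that $D_\alpha(\mu_0\|\mu)\le D_\alpha(\mu\|\mu_0)$ when a symmetry exchanges $\mu_0$ and $\mu_1$. Steinke (2022, Section 6.5) found a comparison valid for all pairs and deduced the tight bound. His is the simplest earlier proof we know, and we return to it in Section 4.

**Notation and conventions.** Fix an integer $\alpha\ge2$ and put

$$w_\ell=\binom\alpha\ell(1-\gamma)^{\alpha-\ell}\gamma^\ell,\qquad m_0=m_1=1,\qquad m_\ell=e^{(\ell-1)\epsilon(\ell)}\quad(2\le\ell\le\alpha).$$

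Thus $w_0+w_1=(1-\gamma)^{\alpha-1}(\alpha\gamma-\gamma+1)$.

We assume that $0<\gamma<1$ and that $\epsilon(2),\dots,\epsilon(\alpha)$ are finite, since otherwise the bounds are trivial. The outputs on neighboring data sets are then mutually absolutely continuous. Hence every $\mathcal M(J)$ has a positive density $f_J$ with respect to the law of $\mathcal M(\emptyset)$, and all integrals are taken against that law.

## 3. Main results

Replacing the factor 2 in front of the last sum below by 3 gives Theorem 5 of Zhu & Wang (2019).

**Theorem 3** (General upper bound). *Let $\alpha\ge2$ be an integer, and let $\mathcal M$ be $(\ell,\epsilon(\ell))$-RDP for $\ell=2,\dots,\alpha$. Then*

$$
\begin{aligned}
\epsilon_{\mathcal M\circ\mathsf{PoissonSample}}(\alpha)\le\frac1{\alpha-1}\log\Bigg\{&(1-\gamma)^{\alpha-1}(\alpha\gamma-\gamma+1)+\binom\alpha2\gamma^2(1-\gamma)^{\alpha-2}e^{\epsilon(2)}\\
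&+2\sum_{\ell=3}^\alpha\binom\alpha\ell(1-\gamma)^{\alpha-\ell}\gamma^\ell e^{(\ell-1)\epsilon(\ell)}\Bigg\}.
\end{aligned}
$$

We begin with the standard reduction to two densities.

**Lemma 4.** *Let $X$ and $X'=X\cup\{x\}$ be neighbors. The subsampled outputs on $X$ and $X'$ have densities $\mu_0$ and $\mu=(1-\gamma)\mu_0+\gamma\mu_1$, where $\mu_0,\mu_1$ are positive probability densities with*

$$\Lambda_\ell(\mu_1\|\mu_0)\le m_\ell,\qquad \Lambda_\ell(\mu_0\|\mu_1)\le m_\ell\qquad(2\le\ell\le\alpha).$$

*Proof.* Let $J=\mathsf{PoissonSample}(X)$, $\mu_0=\mathbb E f_J$ and $\mu_1=\mathbb E f_{J\cup\{x\}}$. The outputs have the stated densities because $x$ is sampled independently of $J$. Hölder's inequality gives $(\mathbb EU)^\ell/(\mathbb EV)^{\ell-1}\le\mathbb E[U^\ell/V^{\ell-1}]$ for positive $U,V$. Apply this at each output point to $f_J$ and $f_{J\cup\{x\}}$, in either order, and integrate. ∎

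*Proof of Theorem 3.* Let $(p,q)$ be either $(\mu,\mu_0)$ or $(\mu_0,\mu)$. In both cases $q$ is a convex combination of $\mu_0$ and $\mu_1$, and $p=q+\gamma\Delta$ with $\Delta=\pm(\mu_1-\mu_0)$. So $p/q=(1-\gamma)+\gamma(1+\Delta/q)$. Since $\int\Delta=0$, the binomial theorem gives

$$\Lambda_\alpha(p\|q)=\sum_{\ell=0}^\alpha w_\ell N_\ell,\qquad N_\ell:=\int q\Big(1+\frac\Delta q\Big)^\ell=1+\sum_{j=2}^\ell\binom\ell j\int\frac{\Delta^j}{q^{j-1}}.\tag{1}$$

Clearly $N_0=N_1=1$. By the convexity of $1/t$,

$$N_2=1+\int\frac{\Delta^2}q\le\max_{i\in\{0,1\}}\Big(1+\int\frac{\Delta^2}{\mu_i}\Big)\le m_2.$$

Now put $a=\max(\mu_0,\mu_1)$ and $b=\min(\mu_0,\mu_1)$ pointwise, and let $2\le\ell\le\alpha$. We have $|\Delta|=a-b$, $q\ge b$, and $1\le\int a\le\int\big(b+\ell(a-b)\big)$. Therefore

$$N_\ell\le\sum_{j=0}^\ell\binom\ell j\int\frac{(a-b)^j}{b^{j-1}}=\int\frac{a^\ell}{b^{\ell-1}}\le\Lambda_\ell(\mu_1\|\mu_0)+\Lambda_\ell(\mu_0\|\mu_1)\le2m_\ell.\tag{2}$$

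The same estimate shows that every integral in (1) converges absolutely. Substituting into (1) gives

$$\Lambda_\alpha(p\|q)\le w_0+w_1+w_2m_2+2\sum_{\ell=3}^\alpha w_\ell m_\ell,$$

which is the claim. ∎

To see how much room is left, we recall the lower bound.

**Proposition 5** (Lower bound; Zhu & Wang, 2019, Theorem 6). *Suppose that some $x$ satisfies $D_\ell(\mathcal M(\{x\})\|\mathcal M(\emptyset))=\epsilon(\ell)$ for $\ell=2,\dots,\alpha$. Then*

$$\epsilon_{\mathcal M\circ\mathsf{PoissonSample}}(\alpha)\ge\frac1{\alpha-1}\log\sum_{\ell=0}^\alpha w_\ell m_\ell.$$

*Proof.* For any $\mu_0,\mu_1$, expanding $(1-\gamma+\gamma\mu_1/\mu_0)^\alpha$ gives

$$\Lambda_\alpha(\mu\|\mu_0)=\sum_{\ell=0}^\alpha w_\ell\,\Lambda_\ell(\mu_1\|\mu_0).\tag{3}$$

Apply this with $X=\emptyset$ and $X'=\{x\}$. ∎

The hypothesis holds, for example, when $\mathcal M$ adds Gaussian or Laplace noise to $|X|$ and $\epsilon=\epsilon_{\mathcal M}$. The matching upper bound holds for every mechanism.

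**Theorem 6** (Tight upper bound; Steinke, 2022, Theorem 34). *Under the hypotheses of Theorem 3,*

$$\epsilon_{\mathcal M\circ\mathsf{PoissonSample}}(\alpha)\le\frac1{\alpha-1}\log\sum_{\ell=0}^\alpha w_\ell m_\ell.$$

*That is, the factor 2 can be replaced by 1.*

Appendix A gives a new proof.

## 4. Discussion

**Comparison with Zhu and Wang.** Their proof separates the two directions and decomposes the difficult one before expanding it. In (1) we expand first. The directions then differ only in the sign of $\Delta$ and in the mixing weight of $q$, and our estimates depend on neither. The decomposition and the separate estimates that follow it are no longer needed.

**Comparison with Steinke.** His proof chooses the weight

$$\lambda=\frac{(2\alpha-1)\gamma}{(2\alpha-1)\gamma+3(1-\gamma)}$$

and applies Jensen's inequality to the auxiliary function

$$t\mapsto(1-\lambda)(1-\gamma+\gamma t)^\alpha+\lambda t\,(1-\gamma+\gamma/t)^\alpha-(1-\gamma+\gamma t)^{1-\alpha}.$$

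The work lies in showing that its second derivative is nonnegative. This is delicate: the second derivative vanishes at $t=1$, and for any other weight it changes sign there.

The proof of Theorem 3 needs no auxiliary function, no tuned weight and no comparison between the two directions. To reach the constant 1, Appendix A does use Steinke's idea of bounding the difficult direction by two easy ones. It replaces the weight and the auxiliary function by a two-case argument about a convex sequence. Our version of that comparison is limited to integer orders, which are the only ones that Theorems 3 and 6 concern.

## 5. Conclusion

The general Poisson subsampling bound does not require a separate analysis of the two directions of the Rényi divergence. One expansion covers both, and it loses only a factor 2 on the terms of order three and higher. The asymmetry enters only in removing that factor, and there too an elementary argument suffices.

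## A. Proof of Theorem 6

Take $\mu_0,\mu_1,\mu$ from Lemma 4, let $\mu'=(1-\gamma)\mu_1+\gamma\mu_0$, and put

$$A=\Lambda_\alpha(\mu\|\mu_0),\qquad A'=\Lambda_\alpha(\mu'\|\mu_1),\qquad B=\Lambda_\alpha(\mu_0\|\mu).$$

By (3) and Lemma 4, $A\le\sum_\ell w_\ell m_\ell$. Exchanging $\mu_0$ and $\mu_1$ gives the same bound for $A'$. It therefore suffices to prove Steinke's comparison $B\le\max(A,A')$.

**One expansion for all three quantities.** Summing a geometric series twice gives

$$t^\alpha=1+\alpha(t-1)+(t-1)^2\sum_{n=1}^{\alpha-1}\sum_{k=1}^nt^{k-1}.$$

Set $t=p/q$ and integrate against $q$, for each of the three pairs $(p,q)$ above. Every pair has $(p-q)^2=h$, where $h=\gamma^2(\mu_1-\mu_0)^2$. So, with

$$d_k=\int\frac h{\mu_0}\Big(\frac{\mu_0}\mu\Big)^k,\qquad d'_k=\int\frac h{\mu_1}\Big(\frac{\mu'}{\mu_1}\Big)^{k-1},$$

we obtain

$$B=1+\sum_{n=1}^{\alpha-1}\sum_{k=1}^nd_k,\qquad A=1+\sum_{n=1}^{\alpha-1}\sum_{k=1}^nd_{1-k},\qquad A'=1+\sum_{n=1}^{\alpha-1}\sum_{k=1}^nd'_k.\tag{4}$$

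All terms are nonnegative. They are finite because $A$ and $A'$ are finite and $B\le(1-\gamma)^{1-\alpha}$. The sequence $(d_k)_{2-\alpha\le k\le\alpha-1}$ is convex, since $k\mapsto t^k$ is convex for every $t>0$.

**One inequality.** The convexity of $1/t$ gives

$$\frac1\mu\le\frac{1-\gamma}{\mu_0}+\frac\gamma{\mu_1},\qquad\text{equivalently}\qquad\frac{\mu_0}\mu\le\frac{\mu'}{\mu_1}.$$

(The second form is also used by Mironov et al. and by Steinke.) Multiply the first form by $h(\mu_0/\mu)^{k-1}$, apply the second form to the last term, and integrate. This yields

$$d_k\le(1-\gamma)d_{k-1}+\gamma d'_k\qquad(1\le k\le\alpha-1),$$

that is, $\gamma(d'_k-d_k)\ge(1-\gamma)(d_k-d_{k-1})$. Summing as in (4), the inner sum on the right telescopes, and

$$\gamma(A'-B)\ge(1-\gamma)\,s_{\alpha-1},\qquad\text{where }s_n=\sum_{k=1}^n(d_k-d_0).\tag{5}$$

**Two cases.** Suppose that $s_n>0$ for some $1\le n\le\alpha-1$. Then $d_k>d_0$ for some $1\le k\le n$, and by convexity every later term also exceeds $d_0$. Hence $s_{\alpha-1}\ge s_n>0$, and (5) gives $B\le A'$.

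Otherwise $s_n\le0$ for all $1\le n\le\alpha-1$. In particular $d_1\le d_0$, so by convexity $d_j\ge d_0$ for $j\le0$. For each such $n$,

$$\sum_{k=1}^nd_k\le n\,d_0\le\sum_{k=1}^nd_{1-k},$$

and (4) gives $B\le A$. ∎
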